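# Superpolynomial complexity of the feasible primal-dual interior-point method for every fixed fraction-to-the-boundary step size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the feasible primal-dual interior-point method with the classical Newton direction, a fixed centering parameter, and a common step size equal to a fixed fraction $\beta$ of the step to the boundary, capped at one. No neighborhood or line search is used. For every $\beta\in(0,1)$, however small, we construct linear programs with $n$ variables on which this method needs $\exp(n^c)$ iterations to halve the duality gap. Their central paths are straight lines. For any prescribed $\vartheta>0$, the initial complementarity products lie within a factor $n^\vartheta$ of their mean. The exponent $c>0$ depends on $\beta$ and $\vartheta$. The data are real, arithmetic is exact, and $n$ is sufficiently large.

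*Keywords*: Linear programming, convex quadratic programming, interior-point methods, step size, iteration lower bound.
*AMS Subject Classification 2010*: 90C05, 90C20, 90C51.

## 1 Introduction

Consider the convex quadratic programming (CQP) problem

$$\min\{c^Tx+\tfrac12x^TQx:\ Ax=b,\ x\ge0\}\tag{P}$$

and its dual

$$\max\{b^Ty-\tfrac12x^TQx:\ A^Ty-Qx+s=c,\ s\ge0\},\tag{D}$$

where $Q$ is symmetric positive semidefinite and $A\in\mathbb R^{m\times n}$ has full row rank. A strictly feasible primal-dual point is assumed to be given. Our examples have $Q=0$, so they apply to linear programming (LP) as well as CQP.

Polynomial bounds for primal-dual interior-point methods (IPMs) go back to Kojima et al. [9]. Kernel functions [3, 13] give the large-update bound $\mathbf O(\sqrt n\log n\log\frac n\varepsilon)$, which Bouhenache et al. [4] obtain for CQP with a hyperbolic barrier term. The analysis in [4] uses a short default step, whereas its experiments take the step size from a ratio test. Moving a fixed fraction of the way to the boundary has been common practice since the early implementations [10]. It is therefore natural to ask whether some fixed fraction, perhaps a very cautious one, guarantees polynomial complexity.

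The closest earlier work known to us is that of Kojima, Megiddo and Mizuno [8]. They prove convergence and a polynomial bound for rules that use only the distances to the boundary but do not take a fixed fraction of them. For primal affine scaling there is a safe range: fractions up to $2/3$ give convergence [16], while $0.999$ can fail [11]. Cartis [5] shows that a method with a corrector direction can fail. Lower bounds for path following [1, 2, 15] exploit the geometry of the central path and its neighborhoods, and are compatible with bounds of the form $\operatorname{poly}(n)\log\frac1\varepsilon$.

Our main goal is to show that no fixed fraction gives such a bound for the classical primal-dual direction, which is the direction of the logarithmic kernel. For every fixed fraction and centering parameter, Theorem 1 gives real-data LPs that require $\exp(n^c)$ iterations to halve the gap. The central path is a ray, and the starting point satisfies $n^{-\vartheta}\le x_is_i/\mu\le n^\vartheta$. A safeguarded long-step method needs only $\operatorname{poly}(n)\log\frac1\varepsilon$ iterations from such a point [17, Chapter 5]. The slowdown is thus caused by the step rule.

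We prescribe an eventually periodic sequence of tiny step sizes and prove by separation that some LP produces it. Describing a run through inner products is in the spirit of performance estimation [6]. The passage from weighted averages to exact finite sums adapts the topological approach to averaging sets and designs [7, 14].

Section 2 states the algorithm and reduces the problem to single coordinates. Section 3 defines the step sequence. Section 4 estimates the separating functional, and Section 5 proves the lower bound. Section 6 contains concluding remarks.

Products of vectors are componentwise, $e$ is the vector of ones, and $e_t$ is a unit vector. We write $\Delta x_t=x_{t+1}-x_t$, and $u\asymp v$ means that $u/v$ lies between positive constants.

## 2 Preliminaries

For $\mu=x^Ts/n$ and a centering parameter $\sigma$, the Newton direction is the unique solution of

$$Ad_x=0,\qquad A^Td_y-Qd_x+d_s=0,\qquad sd_x+xd_s=\sigma\mu e-xs.\tag1$$

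**Algorithm 1** The fixed-fraction primal-dual method.

> **Input** $\beta,\sigma\in(0,1)$, an accuracy $\varepsilon>0$, and a strictly feasible $(x,y,s)$.
> **while** $x^Ts>\varepsilon$ **do**
> &emsp;solve (1);
> &emsp;$\alpha_{\max}:=\sup\{\alpha:x+\alpha d_x\ge0,\ s+\alpha d_s\ge0\}$;
> &emsp;$\alpha:=\min\{1,\beta\alpha_{\max}\}$;
> &emsp;$(x,y,s):=(x,y,s)+\alpha(d_x,d_y,d_s)$.
> **end**

Fix integers $0<T_0<T_1$ and numbers $0<\eta_t<\sigma/2$ that have period $T_1-T_0$ for $t\ge T_0$. Put $\alpha_t=\eta_t/\sigma$ and $\kappa_t=1-(1-\sigma)\alpha_t$. A *thread* is a sequence of pairs of positive numbers $(x_t,s_t)_{t\ge0}$, with the same eventual periodicity, such that

$$\kappa_ts_t\Delta x_t+x_t\Delta s_t=\eta_t(1-x_ts_t),\tag2$$

$$\kappa_tx_{t+1}\ge(1-\beta)x_t,\qquad s_{t+1}\ge(1-\beta)s_t.\tag3$$

It is *tight* at $t$ if the last inequality is an equality.

Fix weights $r_t>0$ and distinct steps $t^\circ,t^*\in[T_0,T_1)$. The vector $F$ of a thread has the entries

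$$\frac{\Delta x_t\Delta s_{t'}}{r_tr_{t'}},\qquad\frac{x_0\Delta s_t-s_0\Delta x_t}{r_t},\qquad x_0s_0-1,\tag4$$

where $t,t'\in[0,T_1)\setminus\{t^*\}$ and the pair $(t^\circ,t^\circ)$ is omitted.

**Lemma 1.** *Suppose that the vectors $F$ of $n$ threads sum to zero, and that at each step some thread is tight. Then there is an LP whose central path is a ray and on which Algorithm 1, started at the initial values of the threads, has $\mu^0=1$ and step sizes $\alpha_t$.*

*Proof.* Sums here run over the threads. Put $G_{tt'}=\sum\Delta x_t\Delta s_{t'}$. Increments add to zero over a period, so $G=g(e_{t^\circ}-e_{t^*})(e_{t^\circ}-e_{t^*})^T$ for some $g$. This symmetry and (4) give $\sum x_t\Delta s_t=\sum s_t\Delta x_t=:m_t$. For $d_t=\sum(x_ts_t-1)$, equation (2) yields

$$(1+\kappa_t)m_t=-\eta_td_t,\qquad d_{t+1}=\Big(1-\frac{2\eta_t}{1+\kappa_t}\Big)d_t+G_{tt}.$$

Since $d_0=0$, we have $d_{T_0}=0$, and $d_{T_1}$ is a positive multiple of $g$. Periodicity forces $g=0$. Hence $d_t=m_t=0$, and $\sum x_{t'}\Delta s_t=0$ for all $t,t'$.

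Collect the threads into vectors $\mathbf x_t,\mathbf s_t$. Choose $A$ with kernel $\operatorname{span}\{\mathbf x_t\}$, and take $b=0$ and $c=\mathbf s_0$. With $\mu_t=\prod_{t'<t}\kappa_{t'}$, the points $(\mu_t\mathbf x_t,\mathbf s_t)$ are feasible and have gap $n\mu_t$. By (2), successive differences are $\alpha_t$ times the solution of (1). By (3) and tightness, $\alpha_t=\beta\alpha_{\max}$. Since $b=0$, the central path is $(\mu x(1),s(1))$. □

**Lemma 2.** *Let $B\ge1$, and let $\mathcal A\subset\mathbb R^d$ lie in the ball of radius $B$. Suppose that every linear functional of norm one*

1. *exceeds $1/B$ somewhere on $\mathcal A$;*
2. *varies by more than $1/B$ along some continuous path in $\mathcal A$.*

*Then every $g\in\mathbb R^d$ is a sum of at most $\operatorname{poly}(d,B,\|g\|)$ elements of $\mathcal A$, with repetitions allowed.*

*Proof.* By condition 1, $\operatorname{conv}\mathcal A$ contains the ball of radius $1/(2B)$. Carathéodory's theorem and rounding show that any $g'$ is within $(d+1)B$ of a sum of at most $2B\|g'\|$ elements.

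Similarly, condition 2 expresses $e_i/(2B)$ as a convex combination $\sum_{j\le d+1}c_{ij}(\Gamma_{ij}(1)-\Gamma_{ij}(0))$ for paths $\Gamma_{ij}$ in $\mathcal A$. Let $H=\lceil50d^2B^2\rceil$. For $z\in[0,H]^d$, place $H$ points on each path. Put $\lfloor c_{ij}z_i\rfloor$ at its end, one at the parameter given by the fractional part if that is nonzero, and the others at its start. Their total $S(z)$ is continuous, and

$$\|S(z)-S(0)-z/(2B)\|\le4d(d+1)B.$$

Add elements approximating $g-S(0)-He/(4B)$. The new total minus $g$ is $(z-He/2)/(2B)$ plus a continuous error of norm at most $10d^2B$. It has a zero by Brouwer's theorem. □

## 3 The new step sequence and its properties

For tiny steps we approximate (2) by

$$s_t\Delta x_t+x_t\Delta s_t=\eta_t.\tag5$$

This equation is invariant under the *mirror* map $(x,s)\mapsto(s,x)$ and under *rescaling* $(x,s)\mapsto(ax,s/a)$. A *swing* $\xi$ is the step

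$$x^+=(1+\xi)x+\frac\eta{x+s},\qquad s^+=(1-\xi)s+\frac\eta{x+s}.\tag6$$

To *rest* is to use $\xi=0$. We rest whenever no other move is specified. Put $\delta=\beta/16$ and $\theta=1-\delta^2/2$.

**Lemma 3.** *Start at $x=s=R$ and consider consecutive steps with $H=\sum\eta_t\le\delta^2R^2/4$. Use a swing $\xi\in[0,\delta]$ at one step before the last, and the swing $(s-x)/(s+x)$ at the last. Then $x=s$ at the end. Each final value in $[\theta R,R]$ is obtained from a unique $\xi$, which depends continuously on the data. For the final value $R$ we have $\xi R=\mathbf O(\sqrt H)$. Before the last step, $x+s$ does not depend on $\xi$.*

*Proof.* A swing from $(R_1,R_1)$ changes $x+s$ as a rest would, and makes $x-s=2\xi R_1$. Resting preserves this difference. If $\Sigma$ is the value of $x+s$ before the last step, the final value equals its value for $\xi=0$ minus $2\xi^2R_1^2/\Sigma$. The value for $\xi=0$, as well as $R_1$ and $\Sigma/2$, lies in $[R,R+H/(2R)]$. The claims follow. □

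Repeated use of Lemma 3 is called *braking* along the chosen sequence of values.

### 3.1 Geometrically decreasing steps

Let $\eta_t=\rho^t$ for $t\in\mathbb Z$, where $\theta<\rho<1$. A *test curve* is a positive solution of (5) with the following properties:

- No step decreases a coordinate by more than the fraction $\beta/2$.
- In the far past it brakes, in pairs of steps, along $(3/\delta)\rho^{t/2}$.
- From some *exit time* on, it either always rests or always keeps $x$ constant.

For vectors $U_t$ in a real Hilbert space, put $\dot x_t=\rho^{-t}\Delta x_t$, $\dot s_t=\rho^{-t}\Delta s_t$, and

$$p=\sum_t(\dot x_t-\dot x_{t-1})U_t,\qquad q=\sum_t(\dot s_t-\dot s_{t-1})U_t.\tag7$$

The coefficients are $\mathbf O(\rho^{|t|/2})$. We call $U$ an *obstruction with horizon* $T\in\mathbb Z\cup\{\infty\}$ if $U_t=0$ for $t>T$ and

$$\langle p,q\rangle\le0\quad\text{for every test curve that exits by time }T.\tag8$$

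**Lemma 4.** *There are $\rho$ and $\gamma$, depending only on $\beta$, with $\theta<\rho<\sqrt\rho<\gamma<1$, such that no obstruction satisfies $\|U_0\|=1$ and $\|U_t\|\le\gamma^t$ for all $t$.*

*Proof.* It suffices to find $\rho$ for which every bounded obstruction vanishes. Indeed, counterexamples with $\gamma\to1$ would give a nonzero bounded obstruction, by taking limits of inner products. Suppose therefore that nonzero bounded obstructions exist for all $\rho$ close to one.

Put $v_t=\rho^{-t}(U_t-U_{t+1})$. If a curve keeps $x$ constant from time $t_1$, summation by parts gives

$$p=\sum_{t<t_1}\Delta x_tv_t,\qquad q=\sum_{t<t_1}\Delta s_tv_t+U_{t_1}/x_{t_1}.$$

*Step 1: free paths.* A free path is a sequence of swings $|\xi_t|<\beta/2$ with $\eta=0$. Every finite free path ending by the horizon satisfies

$$\Big\langle\sum\Delta x_tv_t,\sum\Delta s_tv_t\Big\rangle\le0.\tag9$$

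To see this, brake along $\max\{R,(3/\delta)\rho^{t/2}\}$, perform the swings, and exit. Divide (8) by $R^2$ and let $R\to\infty$. By truncation, (9) extends to absolutely convergent sums.

For the free paths used below, we also have

$$\sum\Delta x_tv_t=0\quad\Longrightarrow\quad\sum\Delta s_tv_t=0.\tag{10}$$

Indeed, changing one $\Delta x_t$ by $\pm\epsilon$ changes the second sum by $o(1)$. Thus (9) makes that sum orthogonal to every $v_t$.

*Step 2: exclusion of fast decay.* If the horizon is infinite, put $\Lambda=1$. Otherwise translate it to $0$ and define $\Lambda\ge1$ by $\Lambda^{-1}=\limsup_{t\to-\infty}\|U_t\|^{1/|t|}$. We claim that $\Lambda\le1/\rho$.

If not, $\|U_t\|=\mathbf O(\Lambda_1^t)$ for some $\Lambda_1>1/\rho$. Take a curve that brakes until time $a$ and then rests, and write $\Sigma_t=x_t+s_t$. Inequality (8) says that $\|p+q\|\le\|p-q\|$. Hence

$$\sum_{a<t\le0}\frac{\rho^{t-1}U_t}{\Sigma_t\Sigma_{t-1}^2}=\mathbf O(\rho^{-a/2}\Lambda_1^a).$$

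Here $\Sigma_t\asymp\rho^{a/2}$, and $\Sigma_t/\Sigma_0\to1$ for fixed $t$ as $a\to-\infty$. Multiplying by $\Sigma_0^3$ gives $\sum_{t\le0}\rho^tU_t=0$. Since $U_t=-\sum_{t'<t}\rho^{t'}v_{t'}$, we obtain the absolutely convergent relation

$$\sum_{t<0}V_tv_t=0,\qquad V_t=\rho^t\sum_{t<t'\le0}\rho^{t'}>0.$$

For $\rho$ near one and $\zeta$ large, $x_t=\zeta+\sum_{t\le t'<0}V_{t'}$ and $s_0=1$ define a free path. By (10),

$$\sum_{t<0}v_t\,\frac{V_t}{x_t+V_t}\prod_{t<t'<0}\frac{x_{t'}}{x_{t'}+V_{t'}}=0.$$

The left side is holomorphic for $\operatorname{Re}\zeta>-V_{-1}$, and tends to $v_{-1}$ as $\zeta\downarrow-V_{-1}$. Thus $v_{-1}=0$. Repeating the argument with the shorter relation gives $v_t=0$ for all $t<0$. Hence $U=0$, a contradiction.

*Step 3: averaging.* We use slowly varying weights, as in Patterson's construction [12]. Put $w_t=\Lambda^{-2t}\exp(-|t-t_k|/k)$. For an infinite horizon take $t_k=0$. Otherwise choose $t_k<0$ such that $\Lambda^{-2t_k}\|U_{t_k}\|^2\ge k\exp(-|t_k|/k)$. Pass to a subsequential limit, as $k\to\infty$, of

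$$\frac{\sum_tw_t\langle U_{t+i},U_{t+j}\rangle}{\sum_tw_t\|U_t\|^2}.$$

The limit is the Gram kernel of a nonzero sequence, again denoted by $U$, with

$$\langle U_{i+1},U_{j+1}\rangle=\Lambda^2\langle U_i,U_j\rangle.$$

Translates of a test curve, multiplied by the appropriate power of $\sqrt\rho$, are test curves. Those that exit after a finite horizon contribute $\mathbf O(1/k)$ to the average. By dominated convergence, (8) therefore holds in the limit for every curve that exits with $x$ constant. If $\Lambda=1$, it holds for all test curves.

We have $U_0\ne U_1$. This is clear if $\Lambda>1$. If $\Lambda=1$ and $U$ were constant, a curve that exits by resting would have $p=q\ne0$. Normalize so that $\|U_0-U_1\|=1$. Then $\|v_t\|=(\Lambda/\rho)^t$.

*Step 4: a bound independent of $\rho$.* Fix a large $\zeta$ depending only on $\beta$, and an integer $a<0$. We construct a random test curve, rescaled and multiplied by $\sqrt\epsilon$, so that the right side of (5) becomes $\epsilon\rho^t$.

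On $[a,0]$ take $x_t=\zeta+\sum_{t\le t'<0}\rho^{t'}$ and $s_0=\zeta$. Precede this by braking as in Step 1. As $\epsilon\to0$, negative times contribute $U_0-U_a$ to $p$. They contribute to $q$ a vector $q_a$ of norm at most $\zeta$, which converges as $a\to-\infty$.

For $t\ge0$ put $\bar s_t=\zeta+\sum_{0\le t'<t}\rho^{t'}$. We keep $s_t=\bar s_t$ at even times. Suppose that $t$ is even and $x_t>\epsilon$. The choice $s_{t+1}=\bar s_{t+1}$ leads to a value $x_{t+2}=x^\circ\in(\epsilon,x_t]$, with $x^\circ=x_t(1-\mathbf O(1/\zeta))$. The choices $s_{t+1}=(1\pm2\delta)\bar s_{t+1}$ lead to

$$x_{t+2}=x_t\Big(1-\frac{8\delta^2}{1\pm2\delta}+\mathbf O(1/\zeta)\Big)<(1-\delta^2)x^\circ.$$

Hence two values of $s_{t+1}$, one on each side of $\bar s_{t+1}$, give $x_{t+2}=\max\{\epsilon,(1-\delta^2)x^\circ\}$. Choose between them with mean $\bar s_{t+1}$, independently for each pair of steps. Once $x=\epsilon$, keep $x$ constant. Then $s$ continues along $\bar s$.

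States at even times are deterministic. Moreover, $|\Delta x_t|\le C(1-\delta^2)^{t/2}$, $|\Delta s_t|\le C(1+t)$, and $\|v_t\|\le\rho^{-2t}$. Thus the covariances of $p$ and $q$, and the contribution of nonnegative times to $p$, are bounded independently of $\rho$ near one. The mean contribution of those times to $q$ is $U_0$. Taking expectations in (8) and letting $\epsilon\to0$ gives

$$\|U_0\|^2\le\langle U_a,U_0+q_a\rangle+C(1+\|U_0\|).$$

If $\Lambda=1$, we may first subtract the shift-invariant component of $U$, since it is orthogonal to every $v_t$. In both cases the averages of $U_a$ then tend to zero as $a\to-\infty$. Consequently $\|U_0\|\le C$, independently of $\rho$.

*Step 5: the limit $\rho\to1$.* We obtain a stationary sequence $U$ such that $v_t=U_t-U_{t+1}$ has norm one and satisfies (9). Subtract its invariant component.

Consider the free path with $x_0=s_0=\zeta$ and $s_t-x_t=t$. Its sum satisfies $\Sigma_{t+1}=\Sigma_t+t/\Sigma_t$, which has a positive solution on $\mathbb Z$ with $\Sigma_t\ge2\zeta$. Its swings are $-1/\Sigma_t$. The numbers $m_t=\Delta s_t=s_t/\Sigma_t$ increase from $0$ to $1$. Put $\bar U=\sum(m_t-m_{t-1})U_t$. On a long interval $[a,a']$, inequality (9) reads

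$$\langle\bar U-U_a,\bar U-U_{a'}\rangle\le o(1).$$

Averaging over both endpoints gives $\bar U=0$, and hence $\sum(m_t-m_{t-1})v_t=0$. The Fourier transform of these coefficients is continuous and equals one at zero. The spectral measure of $v$ therefore vanishes near frequency zero.

Call $V\in\ell^1$ null if $\sum V_tv_t=0$, and put $V_t^-=\sum_{t'<t}V_{t'}$. For real null $V$, apply (10) to $x=1+\epsilon V^-$. Since $\Delta s=-\epsilon V+2\epsilon^2VV^-+\mathbf O(\epsilon^3)$ in $\ell^1$, the sequence $VV^-$ is null. Polarization extends this to complex $V$.

Let $\varphi\ne0$ lie outside the spectral support, and let the Fourier transform of $V$ be a narrow smooth nonnegative bump at $\varphi$. Then $V$ is null, and the transform of $VV^-$ is nonzero at $2\varphi$. Thus $2\varphi$ is also outside the support. Repeated doubling shows that the support is empty, contradicting $\|v_0\|=1$. □

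### 3.2 The step sequence and model threads

Fix $\rho,\gamma$ from Lemma 4, put $\chi=\theta^{1/1000}$, and take a large constant $L=L(\beta)$. For a large integer $N$, set

$$K=\Big\lceil\frac{20\log N}{\log(1/\gamma)}\Big\rceil,\qquad P=N^{C_0},\qquad\omega=P^{-100}.$$

Exponents in bounds $N^C$ depend only on $\beta$, and $C_0$ is chosen much larger than all of them. A quantity is *negligible* if it is $\mathbf O(N^CP^{-c})$ for an absolute $c>0$. Implied constants may depend on $\beta$, $\sigma$ and a fixed pattern of moves.

A *round of level* $\ell$ has $K$ *dive steps* $\eta=\ell^2\rho^j$, of *depths* $j=0,\dots,K-1$. They are followed by a *main step* $\eta=\ell^2$, of depth $K$. A *stage* consists of two rounds of equal level.

The period consists of *blocks* $1,\dots,N$, indexed modulo $N$. Block $h$ is followed by *high step* $h$, with

$$\bar\eta_h=\chi^{3N+h}\quad(0\le h<N),\qquad\bar\eta_N=\bar\eta_0.$$

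The stages of block $h$ have levels decreasing by the factor $\chi$, from $L^{-2}\bar\eta_{h-1}^{1/2}$ to the last value above $\bar\eta_h/N$. For large $L$, their total $\eta$ is at most $\bar\eta_{h-1}$.

The *prelude* $[0,T_0)$ extends the levels of block 1 upward, starting at a level in $[\chi\omega,\omega]$. When locating a step, we count the prelude as part of block 1.

Dive and main steps are called *low*. Take $r_t=\sqrt{\eta_t}$ at low steps and $r_t=1$ at high steps, and let $t^\circ,t^*$ be two high steps. There are $T_1=\mathbf O(N^2\log N)$ steps. For $t<t'$ in one block, $r_{t'}\le N^Cr_t$.

We use the following solutions of (5).

**Approach.** A *site* is the start of a stage or the end of a block, with the corresponding level $\ell$. To reach it with $x=s=R\ge L^3\ell$, brake at main steps so that the value $k$ stages earlier is

$$\min\{R\theta^{-k},\ \max\{R,N^{10}\ell\chi^{-k}\}\}.\tag{11}$$

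Let $R_0$ be this value at the start of the block. From a state $x=s=R'$, reach $R_0$ by braking at the preceding $\lfloor N/40\rfloor$ pairs of high steps along $\min\{R',R_0\theta^{-k}\}$. Here $k$ counts the remaining pairs. Lemma 3 applies if $R_0\le R'\le N^C$ and $R'\ge L\bar\eta_h^{1/2}$ throughout this stretch.

**Rebalancing.** For $\lceil\sqrt N\rceil$ high steps, use the swing $(s-x)/(s+x)$ truncated to $[-\delta,\delta]$. A bounded ratio $x/s$ becomes one after boundedly many of them.

**Flight from $i$.** Approach the end of block $i$ with $R=L^3\ell$. Resting at high step $i$ gives $x=s=N_i\asymp N$. Make boundedly many swings during the next $0.9N$ high steps, and then $\lceil\sqrt N\rceil$ pairs of swings $\delta,-\delta$. Rebalance and approach block $i$ again.

Up to negligible errors, the state in block $h$ is $N_i(X_h,S_h)$, where

$$X_i=S_i=0,\quad X_{i+1}=S_{i+1}=1,\quad X_{h+1}=(1+\xi_h)X_h,\quad S_{h+1}=(1-\xi_h)S_h\quad(h\ne i).$$

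**Visit.** Approach a site in block $h$, and make moves in that block which end with bounded ratio and $\sqrt{xs}\ge L^3\ell$. Rest through high step $h$ and rebalance. Next approach the end of block $i$, where $i=\lfloor0.85N\rfloor$ if $h\le0.7N$ and $i=\lfloor N/2\rfloor$ otherwise. Jump to $N_i$ as in a flight, and approach the original site from there.

Both approaches are possible. Resting at high step $h$ makes $xs\ge\bar\eta_h$, and when $h>0.7N$ we also pass high step $N$.

**The prelude.** Given a periodic solution, prepend (11) with $R=\sqrt{x_{T_0}s_{T_0}}$, rescaled to match at $T_0$. Here $R^2\ge\bar\eta_0/2$, which suffices for Lemma 3. For a visit to a site in the prelude, start instead on (11) for that site. The periodic part is then a visit to the start of block 1, with the value of $xs$ reached at $T_0$, and we again rescale to match.

A *ripple* adds $(\xi_tx_t,-\xi_ts_t)$ to the increments at low steps, with $|\xi_t|\le P^2\omega$, and leaves the recorded states unchanged. We use ripples only at steps whose relative decreases are at most $\beta/2$.

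We call these solutions, with the modifications specified below, *model threads*. Their *size* is $1+\max_t(|\Delta x_t|+|\Delta s_t|)/r_t$. They have the following properties:

- The size is at most $N^CP$, and is at most $N^C$ unless $P$ appears in the construction.
- Coordinates are at most $N^C$, relative decreases are at most $\beta$, and $x_0s_0\ge\omega^2$.
- Some step of the period has $N^{-C}\le\eta/(xs)\le1$.
- Some high step is a rest with $\eta/(xs)\le\omega$.

A model thread is *tame* if, in the prelude, the numbers $\eta/(xs)$ are at most $1/10$ and have bounded sum. Only visits that descend within a round of the prelude can fail to be tame.

Let $\mathcal A$ be the set of vectors $F$ of threads with $\|F\|\le P^{20}$ and $\omega^3\le x_0s_0\le\omega^{-3}$.

**Lemma 5.** *For large $N$, the vector $F$ of a model thread or its mirror is within $P^{-20}$ of $\mathcal A$. The approximation preserves tightness and is continuous on continuous tame families.*

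*Proof.* With $\tau=\eta/(xs)$, write each step as

$$\Delta x/x=\xi+\nu\tau,\qquad\Delta s/s=-\xi+(1-\nu)\tau.$$

Choose $\xi=0$ if both increments are nonnegative, $\nu=0$ if $\Delta x<0$, and $\nu=1$ if $\Delta s<0$. Add any ripple to $\xi$, and run

$$\kappa x^+=x(1+\xi+\nu\tau'),\qquad s^+=s(1-\xi+(1-\nu)\tau'),\qquad\tau'=\frac\eta{xs}-\alpha.$$

This recursion satisfies (2) and (3), and it preserves tightness. At a given value of $xs$, its multipliers differ from the model's by a relative $\mathbf O(P^2\omega)$. Their logarithms have derivatives in $(-1,0]$ with respect to $\log(xs)$. Hence $\log(xs)\mapsto\log(x^+s^+)$ is nonexpansive, and errors accumulate only polynomially.

At a step with $N^{-C}\le\tau\le1$, this map contracts by $1-\Omega(N^{-C})$. The return map therefore has a unique nearby fixed point for $xs$. To make $x/s$ periodic too, adjust the swing at a high rest with $\tau\le\omega$. This changes $\log(x/s)$ at a rate close to two, and $\log(xs)$ at a rate $\mathbf O(N^CP^2\omega)$. The adjustment is thus unique, continuous, and $\mathbf O(N^CP^2\omega)$.

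In a tame prelude, the derivative of the final $\log(xs)$ with respect to the initial one is bounded below. We can therefore match the periodic part by changing the initial value and rescaling. For the other visits to the prelude, vary the target of the periodic approach by a relative $P^{-90}$ and use the intermediate value theorem. By the formula in Lemma 3, this changes the swings by $\mathbf O(N^CP^{-45})$. All the resulting errors in (4) are below $P^{-20}$. □

## 4 An estimation for the separating functional

A linear functional of $F$ has the form

$$f=\sum Y_{tt'}\Delta x_t\Delta s_{t'}+\sum y_t(x_0\Delta s_t-s_0\Delta x_t)+\lambda(x_0s_0-1),$$

where omitted coefficients are zero. Throughout this section, the coefficients $r_tr_{t'}Y_{tt'}$, $r_ty_t$ and $\lambda$ form a unit vector.

**Lemma 6.** *For large $C_0$ and $N$, the variation of $f$ cannot be at most a negligible multiple of the squared size along every continuous tame family of model threads.*

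*Proof.* Assume otherwise. We show that all coefficients are negligible. Write $\approx$ for equality up to negligible errors, with coefficients multiplied by their weights $r_t$.

*Two low steps.* Let $t,t'$ lie in blocks $h,h'$. Put ripples of weighted size at most one at these steps, on a flight covering both blocks. The mixed coefficient gives

$$X_hS_{h'}Y_{tt'}+X_{h'}S_hY_{t't}\approx0.$$

If $h\ne h'$, varying a swing between the blocks shows that both entries are negligible. If $h=h'$, we obtain $Y_{tt'}+Y_{t't}\approx0$, including the case $t=t'$.

For $t<t'$ in one block, visit the stage of $t$ with $R=Pr_t$. Swing $\xi$ at $t$ and $\xi'$ at $t'$, where $|\xi|\le\delta$ and $|\xi'|\le\delta\min\{1,r_{t'}/r_t\}$. All other weighted increments are at most $N^C$. Hence

$$f/P^2\approx r_t^2\xi^2\xi'(Y_{tt'}-Y_{t't}),$$

and both entries are again negligible.

*A low step and the high steps.* Let $t$ lie in block $h$. Summing over high steps $i$, define

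$$\sum\phi_iS_i=\sum Y_{ti}\Delta S_i-y_tS_1,\qquad\sum\psi_iX_i=\sum Y_{it}\Delta X_i+y_tX_1.$$

Thus $\sum(\phi_i+\psi_i)=0$. The linear coefficient of a ripple at $t$ gives

$$\sum\phi_iS_i/S_h\approx\sum\psi_iX_i/X_h.$$

On a flight from $h-1$, varying the swing at $h$ gives

$$2\sum_{i>h}\phi_iS_i/S_{h+1}\approx\psi_h-\phi_h\approx-2\sum_{i>h}\psi_iX_i/X_{h+1}.$$

Two consecutive swings can change a single $S_i$, or a single $X_i$. Hence $\phi_i\approx\psi_i\approx0$ for $h+2\le i\le h+0.6N$.

For $h-N/2\le i<h$, use a flight from $i-1$ with swing $\xi$ at $i$. It shows that $\phi_i/(1-\xi)-\psi_i/(1+\xi)$ is nearly independent of $\xi$, so these entries are negligible too. The two linear forms therefore reduce to $z_t\Delta S_h$ and $-z_t\Delta X_h$ for a number $z_t$.

*The numbers $z_t$.* Modify a flight from $h$ so that its jump is

$$(\Delta x,\Delta s)=(\nu\bar\eta_h/s,\ (1-\nu)\bar\eta_h/x),\qquad\tfrac13\le\nu\le\tfrac23.$$

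Also change $x_t$ by up to $r_t/N^C$, for one step $t$ of block $h$, keeping the other values of $x$ before the jump. Recover $s$ from (5), backward from $T_0$ if $t<T_0$, and forward otherwise. The recursion

$$x^+s^+=(1-a^2)xs+(1+a)\eta,\qquad a=\Delta x/x,$$

shows that the changes remain small.

Now $f$ is nearly a quadratic polynomial in $\nu$. Its value at $\nu=0$ is $(\bar\eta_h/x)\sum z_t\Delta x_t-\lambda$, where $x$ is the value before the jump. Thus $r_t(z_{t-1}-z_t)$ is negligible, with $z=0$ before the first step of the block. Since $r_t\le N^Cr_{t'}$ for earlier $t'$ in the block, $z_t\approx0$. We do this first for the prelude, whose increments could otherwise contribute for other $h$.

*Two high steps.* On flights, $f+\lambda$ now reduces to $N_i^2\sum C_{hh'}X_hS_{h'}$, where $(C+C^T)e=2\lambda e_1$. For a flight from $h-1$ with swing $\xi$ at $h$, this sum is

$$C_{hh}+(1-\xi)\sum_{i>h}C_{hi}\frac{S_i}{S_{h+1}}+(1+\xi)\sum_{i>h}C_{ih}\frac{X_i}{X_{h+1}}+(1-\xi^2)\Phi.$$

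Here $\Phi$ is its value on the corresponding flight from $h$. Hence $\Phi\approx0$, and the two sums are nearly equal and nearly independent of later swings.

Changing single values as above shows that $C$ is nearly cyclic tridiagonal, with $C_{h,h+1}\approx C_{h+1,h}\approx-c_h$ and $C_{hh}\approx2c_h$. The row sums give $\lambda\approx0$ and $c_h\approx c_*$ for a constant $c_*$. The form is therefore $c_*\sum\Delta X_h\Delta S_h$. Eliminating step $t^*$ makes its coefficient at $(t^\circ,t^\circ)$ equal to $2c_*$. That coefficient is zero, so $c_*\approx0$.

All coefficients are negligible, contradicting their normalization. □

**Lemma 7.** *If $f\le P^{-20}$ on $\mathcal A$ and $N$ is large, then $|f|$ is at most a negligible multiple of the squared size on every model thread.*

*Proof.* Let $Z$ be the symmetric part of $Y$. Averaging a model thread with its mirror and using Lemma 5 gives

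$$f_s:=Z(\Delta x,\Delta s)+\lambda(x_0s_0-1)\le2P^{-20}.\tag{12}$$

Since $f\le2P^{-20}$ on both, it suffices to bound $|f_s|$.

Let $V$ be supported on the low steps of at most $0.8N$ consecutive blocks. Add a ripple of size $P$, proportional to $(V,-V)$, to a flight resting through these blocks. Then (12) gives

$$Z(V,V)\ge-N^CP^{-1}\max_t(V_t/r_t)^2.\tag{13}$$

*Step 1: normalization.* For a step $t$ of depth $j$ in a round of level $\ell$, put

$$\pi_t=\frac{\ell\gamma^j}{\eta_t},\qquad U_t=\sum_{t'\ge t\text{ in the round}}\eta_{t'}e_{t'},\qquad|V|_*=\sum_t\pi_t|V_t|.$$

Resting through a stage of level $\ell$ with $x+s\ge R$ contributes $\mathbf O(\ell/R)$ to $|\cdot|_*$. By Lemma 3, all main swings in (11) together contribute $\mathbf O(N^{11}\gamma^K)=\mathbf O(N^{-9})$.

Let $u_h$ be the vector of low $x$-increments made in block $h$ of the period by a flight from $h$. Since $\theta<\chi$, we have $|u_h|_*=\mathbf O(1)$. With $e_h$ denoting high step $h$, define

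$$J_h=N(e_h+u_h/N_h),\qquad D_{hh'}=Z(J_h-J_{h'},J_h-J_{h'}).$$

Let $M\ge0$ be the least number such that

$$Z(U_t,U_t)\le M^2\ell^2\gamma^{2j},\tag{14}$$

$$N^2|\lambda|\le M^2,\qquad|D_{hh'}-D_{ii'}|\le M^2,\qquad|Z(e_t,J_h-J_{h'})|\le M^2\pi_t\tag{15}$$

for all low $t$, all $h\ne h'$ and all $i\ne i'$.

Write $\Delta x=\sum a_hJ_h+V$ and $\Delta s=\sum a'_hJ_h+W$, with $V,W$ supported on low steps. Periodicity and (5) make $\sum a_h$, $\sum a'_h$ and $\sum a_ha'_h$ of order $N^CP^2\omega$. Therefore

$$f_s=Z'(a,a')+Z(V,Ja')+Z(W,Ja)+Z(V,W)+\lambda(x_0s_0-1)+\mathbf O(P^{-20}).\tag{16}$$

Here $Z'$ has zero diagonal and entries $(D_*-D_{hh'})/2$, where $D_*$ may be any of the numbers $D_{ii'}$ with $i\ne i'$.

If $M\le P^{-1/10}$, the lemma follows from (13)–(16). Suppose instead that $M>P^{-1/10}$ along a sequence $N\to\infty$. Divide $f$ by $M^2$, so that $M=1$. The errors in (12), (13) and (16) remain $o(1)$ after multiplication by $N^C$. Applying (13) to pairs of steps gives

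$$|Z(V,W)|\le C|V|_*|W|_*.\tag{17}$$

From now on, accompany every swing $\xi$ at high step $h$ by the ripple $\xi u_h/N_h$. Such a swing then contributes only to $a,a'$, up to $o(1)$. In particular, flights have $|V|_*+|W|_*=o(1)$. By (12) and (16),

$$Z'(\Delta X,\Delta S)+\lambda N^2X_1S_1\le o(1).\tag{18}$$

A flight whose approach ends at $N^{10}\ell$ instead of $L^3\ell$ has high increments and $|V|_*,|W|_*$ of order $N^{-9}$. It gives $\lambda N^2\ge-o(1)$.

*Step 2: the high steps.* Let $g_j$ be the probability vector with weight $\delta^2(1-\delta^2)^l$ at high step $j+l$. Start a flight from $i$ with a fixed pattern of swings. Suppose that this pattern, including the jump, has normalized increments $p,q$ and final state $(\hat x,\hat s)$.

From a later step $j$, make $m$ independent fair swings $\pm\delta$. From a still later step $k$, multiply the coordinate that is then larger by $1-\delta^2$, $m'$ times. Then finish the flight. We claim that the expectation of $Z'(\Delta X,\Delta S)$ is

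$$Z'(p,q)-\hat xZ'(g_k,q)-\hat sZ'(p,g_k)+2\hat x\hat sZ'(g_j,g_k),\tag{19}$$

with an error tending to zero as first $m$ and then $m'$ tend to infinity.

Indeed, the random states $X^{(l)},S^{(l)}$ are martingales with deterministic product $w_l=\hat x\hat s(1-\delta^2)^l$. If the final increments were $-X^{(m)}g_k$ and $-S^{(m)}g_k$, the martingale property and the zero diagonal of $Z'$ would give (19) up to $\mathbf O(w_m)$. The actual final $X$-increments differ from these in $\ell^1$ by at most

$$C(1-\delta^2)^{m'}X^{(m)}+C_{m'}\sqrt{w_m},$$

and similarly for $S$. Since $\mathbb E[X^{(m)}S^{(l)}]=w_l$ and $\mathbb ES^{(l)}=\hat s$, the total error is $\mathbf O((1-\delta^2)^{m'}+C_{m'}m\sqrt{w_m})$. This proves the claim. We let $m,m'$ grow after taking $N\to\infty$.

Call two high steps *far* if their cyclic distance is at least $N/9$. Take pairwise far $i,j,k$ in cyclic order, use no initial swings, and average the jump time with distribution $g_i$. Expression (19) becomes

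$$Z'(g_j,g_k)-Z'(g_i,g_k).$$

Its three cyclic versions sum to zero. Choose a triple with block 1 in the middle of a gap. Adding the three instances of (18) gives $\lambda N^2\le o(1)$, and so $\lambda N^2=o(1)$. Each of the three expressions is then $o(1)$ for every far triple.

Any two far pairs are linked by boundedly many far triples, since any four points have a common far point. Thus $Z'(g_i,g_j)$ is constant on far pairs up to $o(1)$. Using $\delta^2e_i=g_i-(1-\delta^2)g_{i+1}$ and choosing $D_*$ suitably, we get $Z'_{ij}=o(1)$ at distance at least $N/8$.

For closer steps $h<h'$, take $i,j,k$ near $h-N/4$, $h+N/4$, $h+N/2$. Use initial swings $\xi,\xi'$ at $h,h'$. Expression (19) equals $-2\xi\xi'Z'_{hh'}+o(1)$. Both signs are available, so all entries of $Z'$ are $o(1)$.

*Step 3: the mixed entries.* For $t$ in block $h$, put $\phi_i=Z(e_t,J_i)/\pi_t$. Add to a flight a ripple at $t$ with $|\cdot|_*$-size $\epsilon$ and either sign. Its quadratic contribution is $\mathbf O(\epsilon^2)$, so

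$$\sum\phi_i\Delta S_i/S_h-\sum\phi_i\Delta X_i/X_h=o(1).$$

On a flight from $h-1$, compare the swings $(\delta,-\delta)$ and $(-\delta,\delta)$ at $i<i'$ in $[h,h+0.7N]$. This gives $\phi_i-\phi_{i'}=o(1)$. For $h-N/2\le i<i'<h$, use a flight from $i$ with swing $\xi$ at $i'$. The displayed expression depends on $\xi$ only through $2\xi(\phi_i-\phi_{i'})/(1-\xi^2)$, with the same conclusion.

These two arcs overlap and cover the circle. Hence (15) holds with $o(1)$ in place of $M^2$.

*Step 4: bounded depth.* We claim that $Z(e_t,e_t)=o(\pi_t^2)$, uniformly over steps of any fixed depth.

Visit a stage of level $\ell$ with target $R_*=L^3\ell$, but replace the last value of the approach by $R\in[R_*,R_*/\theta]$. Brake through the stage to $R_*$. By Lemma 3, the dive increments outside this stage do not depend on $R$, except possibly in a prepended prelude.

We first treat stages of the prelude, where this exception does not arise. Once the claim holds there, every prepended prelude pairs to $o(1)$ with vectors of bounded $|\cdot|_*$. Indeed, apart from $o(1)$, its contributions decay geometrically with depth and with the distance from $T_0$. We may then discard it when treating the other stages.

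The visit rests at all dive steps. Thus $|V-W|_*=o(1)$, while $|V|_*$, $\|a\|_1$ and $\|a'\|_1$ are bounded. Steps 2 and 3 give $Z(V,V)\le o(1)$. Up to $o(1)$, the vector $V$ is supported within $\sqrt N$ blocks of the site or of block 1. So (13) applies, and the vectors $V$ for any two values of $R$ differ by $o(1)$ in the resulting seminorm.

Pass to a subsequential Hilbert space limit. Let $b_j,b'_j$ be the limits of $\eta_te_t/\ell$ at depth $j$ in the two rounds. Their norms are at most $2\gamma^j$, and

$$\sum_j b_j/\Sigma_j+\sum_j b'_j/\Sigma'_j\tag{20}$$

is constant as $\Sigma_0=2R/\ell$ ranges over an interval. Both scalar sequences obey $\Sigma_{j+1}=\Sigma_j+2\rho^j/\Sigma_j$, and $\Sigma'_0=\Sigma_\infty+2/\Sigma_\infty$.

Suppose that there is a nonzero vector in (20), and take the first one, with the first round ordered before the second. As a function of its denominator $z$, expression (20) extends holomorphically to $\operatorname{Re}z>0$, because the recursion increases real parts. As $z\downarrow0$, that term is unbounded and the sum of the later terms tends to zero. This contradicts constancy and proves the claim.

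*Step 5: unbounded depth.* Since $M=1$ is minimal, equality holds in (14) at some step. Its depth $j$ tends to infinity, by Step 4 and the geometric bound on the tails $U_t$.

Index this round so that the chosen step has index zero. Divide its vectors $U_t$ by $\ell\gamma^j$, and set them to zero after the main step. By (13) and (14), a subsequence of their Gram matrices converges to that of a sequence with

$$\|U_0\|=1,\qquad\|U_t\|\le\gamma^t,$$

and horizon $T=\lim(K-j)$. We show that this sequence is an obstruction.

Fix a test curve that exits by $T$. Visit the stage with $R=L^3\ell$, resting until the chosen round. Since $\theta<\rho$, boundedly many braking pairs of dive steps join the curve multiplied by $\ell\rho^{j/2}$. Follow it to the end of the round, using its exit rule at the main step. If that rule keeps $x$ constant, use instead

$$\Delta x=\epsilon\eta/s,\qquad\Delta s=(1-\epsilon)\eta/x$$

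at this one step. The resulting state has bounded ratio and $\sqrt{xs}/\ell\to\infty$, so the visit can be completed.

The round contributes $(\gamma/\sqrt\rho)^j$ times vectors that converge to $p,q$ in (7), up to $\mathbf O(\epsilon)$. The remaining parts of $V,W$ have bounded $|\cdot|_*$, and $a,a'$ have bounded $\ell^1$ norm. Since $\gamma>\sqrt\rho$, dividing (16) by $(\gamma^2/\rho)^j$ and using (12) and (17) gives $\langle p,q\rangle\le\mathbf O(\epsilon)$. Letting $\epsilon\to0$ proves (8), contrary to Lemma 4. □

## 5 Iteration complexity

**Theorem 1.** *Let $\beta\in(0,1)$ and $\vartheta\in(0,1]$. There is $c=c(\beta,\vartheta)>0$ with the following property. For every $\sigma\in(0,1)$ and every sufficiently large $n$, there are an LP with $n$ variables and real data, and a strictly feasible starting point, such that:*

1. *The central path is a ray.*
2. *All ratios $x_i^0s_i^0/\mu^0$ lie in $[n^{-\vartheta},n^\vartheta]$, and all but $n^\vartheta$ of them equal one.*
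3. *For every $0<\varepsilon\le n\mu^0/2$, Algorithm 1 in exact arithmetic requires at least*

$$\exp(n^c)\,\log\frac{n\mu^0}{\varepsilon}$$

*iterations.*

*Proof.* Fix a sufficiently large $C_0$. We verify the hypotheses of Lemma 2 for $\mathcal A$ with $B=P^{20}$. If condition 2 failed, Lemma 5 would contradict Lemma 6. If condition 1 failed, Lemma 7 would contradict Lemma 6.

For every step $t<T_1$ there is a tight model thread. For a low step, visit its stage with $R=Pr_t$ and set $s_{t+1}=(1-\beta)s_t$, determining $x_{t+1}$ from (5). For a high step, make the same move during a flight. Lemma 5 turns these into tight threads with vectors in $\mathcal A$.

By Lemma 2, the sum of their vectors can be cancelled exactly by further elements of $\mathcal A$. In total we use at most $N^{C_1}$ threads, with initial products in $[N^{-C_1},N^{C_1}]$, where $C_1$ depends only on $\beta$.

Take $N=\lfloor n^{\vartheta/C_1}\rfloor$. Add copies of the constant thread $(1,1)$, whose vector is zero, until there are $n$ threads. Lemma 1 gives an LP satisfying the first two assertions. After $t$ iterations,

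$$\log\frac{\mu^0}{\mu^t}\le2\sum_{t'<t}\alpha_{t'}\le\frac2\sigma\big(T_0\omega^2+t\chi^{3N}\big).$$

Since $T_0\omega^2\to0$ and $\chi<1$, the third assertion holds with $c=\vartheta/(2C_1)$. □

## 6 Concluding remarks

We have shown that no fixed fraction of the step to the boundary gives Algorithm 1 a bound of the form $\operatorname{poly}(n)\log\frac{n\mu^0}\varepsilon$. This holds already for LPs with a straight central path and a start that is centered up to the factor $n^\vartheta$. A polynomial guarantee from such starts therefore requires a further safeguard or parameters that vary with the dimension or the iterate.

The proof is nonconstructive, and compactness leaves the exponent $c$ unspecified. We make no claim about the encoding length of the data or about stability under rounding. Exactly centered starting points, and the directions of other kernel functions such as that of [4], are not covered.
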